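# Exactly Optimal Margin Bounds for Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract** We compute the smallest classification error that can be certified, for every distribution on a unit ball of any dimension, from three numbers: the empirical value of a convex loss at some linear predictor, the norm of this predictor, and the confidence level. The answer is an explicit infimum over two parameters. It applies to any finite set of labels as long as the certified error is below $1/2$, and it is exact in the limit where the squared norm is proportional to the sample size. For the hinge loss it is also optimal at every sample size, up to explicit small corrections of its arguments. It is attained by a randomized estimator built from support vector machines trained on initial segments of the sample. The same method gives the exact exponential rate of the growth function of large margin hyperplanes.

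## 1 Optimal Bounds for Convex Loss Functions

Let $(X_i,Y_i)_{i=1}^n$, $n\ge 2$, be an i.i.d. sample from an unknown distribution $\mathbb P$ on $\mathcal X\times\mathcal Y$, where $\mathcal X$ is the unit ball of $\mathbb R^d$ and $\mathcal Y$ is a finite set with at least two elements. A parameter is a matrix $\theta\in\mathbb R^{k\times d}$, with Frobenius norm $\|\theta\|$. It gives the score $\theta x\in\mathbb R^k$ to the pattern $x$. We fix a loss $\ell:\mathcal Y\times\mathbb R^k\to[0,+\infty]$ such that each $\ell(y,\cdot)$ is convex, lower semicontinuous, and has infimum zero.

The main example is the hinge loss $\ell(y,u)=(1-yu)_+$, with $k=1$ and $\mathcal Y=\{-1,+1\}$. The hard margin constraint, the logistic loss and their multiclass versions are also covered.

A margin bound is a guarantee issued on the event

$$A(h,\kappa)=\Bigl\{\text{some }\theta\text{ satisfies }\ \frac1n\sum_{i=1}^n\ell(Y_i,\theta X_i)\le h\ \text{ and }\ \|\theta\|^2\le n\kappa\Bigr\}.$$

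As is customary in the PAC-Bayes approach, classifiers may be randomized. A classifier is a probability kernel $\rho(y\,|\,x)$, and its error is

$$L(\mathbb P,\rho)=\int\bigl[1-\rho(y\,|\,x)\bigr]\,\mathrm d\mathbb P(x,y).$$

Let $B_n^\star(h,\kappa,\epsilon)$ be the infimum of the numbers $b$ for which, in every dimension $d$, some estimator $\widehat\rho$ satisfies

$$\mathbb P^{\otimes n}\bigl[A(h,\kappa)\text{ and }L(\mathbb P,\widehat\rho)>b\bigr]\le\epsilon\qquad\text{for every }\mathbb P .$$

Any dimension-free bound that is a non-decreasing function of the empirical loss and of the norm is at least $B_n^\star$, whatever the estimator and the method of proof. Our purpose is to compute $B^\star_n$.

Catoni [1], following Langford and Shawe-Taylor [11] and McAllester [13], obtains a bound of this type for the hinge loss from Gaussian priors, and proposes to minimize it. That bound is never below $\min\{2h,1\}$. Since then, optimal bounds have been found up to constant factors. Larsen and Schalburg [12] bound the error of $\theta$ itself, uniformly in $\theta$. This entails a term of order $\kappa\log(1/\kappa)$, as shown in [8]. Hanneke and Kontorovich [9] prove the bound $648\,[\kappa+\log(\epsilon^{-1})/n]$ for the hard margin support vector machine. Bounds without the factor $\log(1/\kappa)$ also follow from online algorithms [2, 16]. Exact tightness is studied in [7] for general PAC-Bayes inequalities, within one proof scheme. To our knowledge, the function $B_n^\star$ has not been identified before.

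For $\mu,\gamma>0$, let us put

$$g(y,u)=\min_{w\in\mathbb R^k}\bigl\{\mu\,\ell(y,w)+\gamma\|w-u\|^2\bigr\},\qquad \phi(y,u)=1-\exp\bigl[-g(y,u)\bigr],$$

$$c(\mu,\gamma)=\inf\Bigl\{\frac1{|J|-1}\sum_{y\in J}\phi(y,u)\;:\;u\in\mathbb R^k,\ J\subset\mathcal Y,\ |J|\ge2\Bigr\}.$$

The function $g$ is finite and convex in $u$. The constant $c$ is non-decreasing in $\mu$ and in $\gamma$. Taking $|J|=2$, with one of the two terms close to zero, shows that $0\le c\le1$. Let us define

$$B(h,\kappa,\delta)=\inf_{\mu,\gamma>0}\ \frac{1-\exp(-\mu h-\gamma\kappa-\delta)}{c(\mu,\gamma)},\tag{1}$$

the ratio being $+\infty$ when $c=0$. Our main result is the following.

**Proposition 1**

(a) *For any $\epsilon\in(0,1)$ there is an estimator $\widehat\rho$ with the following property. For any $\mathbb P$, with probability at least $1-\epsilon$, for all $h,\kappa\ge1/n$ such that $A(h,\kappa)$ occurs,*

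$$L(\mathbb P,\widehat\rho)\le B\Bigl(h,\kappa,\frac{\log(n^4/\epsilon)+h+\kappa}{n}\Bigr),$$

*provided that the right-hand side is at most $1/2$.*

(b) *Let $h,\kappa>0$, and let $\epsilon_n\in(0,1/2]$ satisfy $\log(\epsilon_n^{-1})/n\to\delta\in[0,+\infty)$. Then*

$$\lim_{n\to\infty}\min\bigl\{B^\star_n(h,\kappa,\epsilon_n),\tfrac12\bigr\}=\min\bigl\{B(h,\kappa,\delta),\tfrac12\bigr\}.$$

With two labels, tossing a coin shows that $B_n^\star\le1/2$, so that (b) gives the limit of $B_n^\star$ in all cases. The lower bound will be proved for the Bayes error. Thus, from these statistics, merely certifying that a good classifier exists is asymptotically no easier than producing one.

The proposition concerns the best estimator. It does not determine the best bound on the error of an arbitrary $\theta$ realizing $A(h,\kappa)$. Nor does it cover non-convex losses, such as the number of margin errors.

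### 1.1 An Exponential Moment Inequality

Let us fix $\mu,\gamma>0$ such that $c=c(\mu,\gamma)>0$. For $0\le t\le n$, put

$$\Psi_t=\min_\theta\Bigl\{\mu\sum_{i=1}^t\ell(Y_i,\theta X_i)+\gamma\|\theta\|^2\Bigr\},$$

and let $\theta_t$ be the minimizer, with $\theta_t=0$ if $\Psi_t=+\infty$. For the hinge loss, $\theta_t$ is the support vector machine trained on the first $t$ observations.

We now turn scores into random labels. Let $a_y(u)=\bigl[1-\phi(y,u)/c\bigr]_+$ and $J=\{y:a_y(u)>0\}$. If $|J|\ge2$, the definition of $c$ gives

$$\sum_y a_y(u)=|J|-\frac1c\sum_{y\in J}\phi(y,u)\le1 .$$

If $|J|\le 1$ the sum is again at most one. Therefore

$$\sigma(y\,|\,u)=a_y(u)+\frac{1-\sum_{y'}a_{y'}(u)}{|\mathcal Y|}$$

is a probability on $\mathcal Y$, and it satisfies

$$\exp\bigl[-g(y,u)\bigr]\le1-c\,\bigl[1-\sigma(y\,|\,u)\bigr].\tag{2}$$

Our basic estimator is

$$\widehat\rho_{\mu,\gamma}(y\,|\,x)=\frac1n\sum_{t=0}^{n-1}\sigma(y\,|\,\theta_tx).$$

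The ingredients of its analysis are classical. Averaging sequential predictors and controlling them by a martingale is the method of [2, 16]. The one-step problem defining $g$ is that of passive-aggressive updates [5], and the choice of a prediction satisfying (2) is in the spirit of Vovk [15]. What is new is the constant $c$, for which Sect. 1.2 will show that nothing is lost.

**Proposition 2** *For any $\mathbb P$,*

$$\int\exp(-\Psi_n)\,\bigl[1-c\,L(\mathbb P,\widehat\rho_{\mu,\gamma})\bigr]^{-n}\,\mathrm d\mathbb P^{\otimes n}\le1 .$$

*Consequently, with probability at least $1-\epsilon$,*

$$L(\mathbb P,\widehat\rho_{\mu,\gamma})\le\frac1c\Bigl[1-\exp\Bigl(-\frac{\Psi_n+\log(\epsilon^{-1})}{n}\Bigr)\Bigr].\tag{3}$$

*Proof* Assume that $\Psi_t<+\infty$. The criterion defining $\Psi_t$ is a convex function plus $\gamma\|\theta\|^2$, so its value at any $\theta$ is at least $\Psi_t+\gamma\|\theta-\theta_t\|^2$. Moreover $\|\theta-\theta_t\|\ge\|\theta X_{t+1}-\theta_tX_{t+1}\|$. Adding $\mu\,\ell(Y_{t+1},\theta X_{t+1})$ and minimizing in $\theta$, we get

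$$\Psi_{t+1}\ge\Psi_t+g(Y_{t+1},\theta_tX_{t+1}).\tag{4}$$

This also holds when $\Psi_t=+\infty$.

Let $r_t$ be the error of the classifier $\sigma(\cdot\,|\,\theta_tx)$. By (2), the conditional expectation of $\exp[-g(Y_{t+1},\theta_tX_{t+1})]$ given the first $t$ observations is at most $1-cr_t$. In particular $1-cr_t>0$. By (4),

$$\exp(-\Psi_t)\prod_{s<t}(1-cr_s)^{-1}$$

is a non-negative supermartingale started at one. Since $L(\mathbb P,\widehat\rho_{\mu,\gamma})$ is the mean of $r_0,\dots,r_{n-1}$, the inequality of arithmetic and geometric means gives

$$\prod_{s<n}(1-cr_s)\le\bigl[1-c\,L(\mathbb P,\widehat\rho_{\mu,\gamma})\bigr]^n.$$

This proves the first statement. The second follows from Markov's inequality. □

Let us now prove Proposition 1(a). The grid $\Lambda=\{1/n,2/n,\dots,n\}^2$ has $n^4$ points. With probability at least $1-\epsilon$, inequality (3) holds with $\epsilon/n^4$ in place of $\epsilon$ at all the points of $\Lambda$ where $c>0$. Let $\widehat\rho$ be the estimator $\widehat\rho_{\mu,\gamma}$ for which this observable bound is smallest, or any estimator if $c$ vanishes on $\Lambda$.

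On $A(h,\kappa)$ we have $\Psi_n\le n(\mu h+\gamma\kappa)$ for all $\mu,\gamma$. If the infimum in the statement is at most $1/2$, we may restrict it to pairs for which the ratio in (1) is less than $1-1/e$. As $c\le1$, such pairs satisfy $\mu h+\gamma\kappa<1$, so that $\mu,\gamma<n$. Rounding $\mu$ and $\gamma$ upward to $\Lambda$ does not decrease $c$, and increases $\mu h+\gamma\kappa$ by at most $(h+\kappa)/n$. This proves (a). □

### 1.2 Lower Bounds

We will exhibit distributions under which no classifier is accurate, although the sample can be fitted with a small loss and a small norm. They are described by finite objects that we call scenarios.

A *scenario* is made of finitely many groups $j=1,\dots,m$. Group $j$ has a non-empty set of labels $J_j\subset\mathcal Y$, an offset $u_j\in\mathbb R^k$ and a weight $p_j>0$, with $\sum_j|J_j|\,p_j=1$. A *cell* is a pair $z=(j,y)$ with $y\in J_j$. Putting $p_z=p_j$ defines a probability $p$ on the cells. The scenario also specifies a second probability $\nu$ on the cells, and scores $w_z\in\mathbb R^k$ such that $\ell(y,w_z)<+\infty$.

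One should think of $p$ as the true frequencies and of $\nu$ as the observed ones. The four characteristics of a scenario are

$$\text{risk}=\sum_j(|J_j|-1)\,p_j,\qquad\text{loss}=\sum_z\nu_z\,\ell(y,w_z),$$

$$\text{cost}=\sum_z\nu_z\|w_z-u_j\|^2,\qquad\text{rate}=\sum_z\nu_z\log\frac{\nu_z}{p_z}.$$

They are all non-negative. Two scenarios can be mixed, by listing the groups of both and multiplying $(p,\nu)$ by $t$ in the first and by $1-t$ in the second. All four characteristics are affine under this operation.

**Proposition 3** *Let $h,\kappa>0$, $\delta\ge0$ and $0<r<\min\{B(h,\kappa,\delta),1/2\}$. There is a scenario with risk $r$, loss less than $h$ and cost less than $\kappa$, whose rate is less than $\delta$ if $\delta>0$, and for which $\nu=p$ if $\delta=0$.*

*Proof* Let us first describe some scenarios with two groups and risk $r$. Choose $u,u_0\in\mathbb R^k$, $y_0\in\mathcal Y$, and $J\subset\mathcal Y$ with $|J|\ge2$. The first group has labels $J$, offset $u$ and weight $r/(|J|-1)$, so its total mass is at most $2r<1$. The second has the single label $y_0$, offset $u_0$, and the remaining mass $p_0$. Given $\mu,\gamma>0$, let $w_z$ be the minimizer in the definition of $g(y,u_j)$, and write $g_z=g(y,u_j)$. For any $\nu$,

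$$\mu\cdot\text{loss}+\gamma\cdot\text{cost}=\sum_z\nu_zg_z.\tag{5}$$

Since $\inf\ell(y_0,\cdot)=0$, we can make $g(y_0,u_0)$ arbitrarily small.

Assume that $\delta>0$ and that the conclusion fails. The triples (loss, cost, rate) of all the scenarios with risk $r$ form a non-empty convex set $S\subset\mathbb R_+^3$. It does not meet the open set of points that are coordinatewise less than $s_0=(h,\kappa,\delta)$. By separation, there is a non-zero $a\in\mathbb R_+^3$ such that $\langle a,s\rangle\ge\langle a,s_0\rangle>0$ for all $s\in S$.

Fix $\alpha\in(0,1)$. Add a small positive number to each coordinate of $a$, then normalize the last one. We obtain $\mu,\gamma>0$ such that every scenario with risk $r$ satisfies

$$\mu\cdot\text{loss}+\gamma\cdot\text{cost}+\text{rate}\ge\alpha\xi,\qquad\text{where }\xi=\mu h+\gamma\kappa+\delta.$$

Apply this to a scenario with two groups, taking $\nu_z$ proportional to $p_z\exp(-g_z)$. By (5), the left-hand side equals

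$$-\log\sum_zp_z\exp(-g_z)=-\log\Bigl[1-\frac r{|J|-1}\sum_{y\in J}\phi(y,u)-p_0\,\phi(y_0,u_0)\Bigr].$$

Taking the infimum in $u_0$, $u$ and $J$ gives

$$r\,c(\mu,\gamma)\ge1-e^{-\alpha\xi}\ge\alpha\,(1-e^{-\xi}).$$

Thus $B(h,\kappa,\delta)\le r/\alpha$, a contradiction when $\alpha$ is close to one.

Assume now that $\delta=0$ and that the conclusion fails. We apply the same separation argument to the pairs (loss, cost) of the scenarios with risk $r$ and $\nu=p$. It provides $\mu,\gamma>0$ such that $\mu\cdot\text{loss}+\gamma\cdot\text{cost}\ge\alpha\xi$ for all of them, where $\xi=\mu h+\gamma\kappa$. By (5), for all $u$ and $J$,

$$\sum_{y\in J}g(y,u)\ge(|J|-1)\,\beta,\qquad\text{where }\beta=\alpha\xi/r.\tag{6}$$

Multiplying $(\mu,\gamma)$ by $t>0$ multiplies $g$ by $t$. As $s\mapsto1-e^{-s}$ is subadditive on $\mathbb R_+$, (6) implies that

$$c(t\mu,t\gamma)\ge\min_{1\le i<|\mathcal Y|}\frac{1-e^{-ti\beta}}{i}=t\beta+O(t^2),\qquad t\to0.\tag{7}$$

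Letting $t\to0$ in (1) gives $B(h,\kappa,0)\le\xi/\beta=r/\alpha$, again a contradiction. □

The next proposition turns a scenario into a distribution. The norm needed for an offset is spent once for its whole group, whereas each correction $w_z-u_j$ is paid for by every observation that uses it.

**Proposition 4** *Consider a scenario with risk $r$, and let $\eta\in(0,1)$. There is a distribution $\mathbb P$, in dimension $m+n^3$, under which every classifier has error at least $r$, and each observation falls in cell $z$ with probability $p_z$. Let $N_z$ be the number of observations in cell $z$. On an event of probability at least $1-1/(2n)$, independent of $(N_z)$, some $\theta$ satisfies*

$$\sum_{i=1}^n\ell(Y_i,\theta X_i)=\sum_zN_z\,\ell(y,w_z),$$

$$\|\theta\|^2=\frac1\eta\sum_j\|u_j\|^2+\frac1{1-\eta}\sum_zN_z\|w_z-u_j\|^2.$$

*Proof* Let $(e_i)$ be the canonical basis. Draw a cell $(j,y)$ according to $p$, and independently an index $I$ uniform in $\{1,\dots,n^3\}$. Put

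$$X=\sqrt\eta\,e_j+\sqrt{1-\eta}\,e_{m+I},\qquad Y=y.$$

Given $X$, the label is uniform on $J_j$. The Bayes error is therefore $\sum_j|J_j|\,p_j\,(1-1/|J_j|)=r$.

With probability at least $1-1/(2n)$, the $n$ indices are distinct. In this case put $\theta e_j=u_j/\sqrt\eta$ for $j\le m$. For each observation, with cell $z=(j,y)$ and index $I$, put $\theta e_{m+I}=(w_z-u_j)/\sqrt{1-\eta}$. Let the other columns of $\theta$ be zero. Each observation in cell $z$ then has score $w_z$, and both identities follow. □

We will also use the classical estimate of the method of types [4, Theorem 11.1.4]. If there are $s$ cells, any given non-negative integers $N_z$ summing to $n$ are observed with probability at least

$$(n+1)^{-s}\exp\Bigl(-\sum_zN_z\log\frac{N_z}{np_z}\Bigr).\tag{8}$$

Let us now prove Proposition 1(b). The function $B$ is upper semicontinuous in $\delta$, being an infimum of continuous functions. The bound on the upper limit thus follows from (a).

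For the lower limit, take $0<r<\min\{B(h,\kappa,\delta),1/2\}$. Apply Proposition 4 to the scenario of Proposition 3, with $\eta=n^{-1/2}$. Since the loss and the cost are strictly less than $h$ and $\kappa$, there is a neighborhood of $\nu$ with the following property. For $n$ large enough, $A(h,\kappa)$ occurs whenever $(N_z/n)$ lies in this neighborhood and the event of Proposition 4 holds.

If $\delta=0$, then $\nu=p$, and the probability of $A(h,\kappa)$ tends to one by the law of large numbers. If $\delta>0$, (8) shows that this probability is at least $\exp[-n\cdot\text{rate}-o(n)]$. In both cases it eventually exceeds $\epsilon_n$. Every estimator has error at least $r$, so $B^\star_n(h,\kappa,\epsilon_n)\ge r$. □

## 2 Support Vector Machines and Large Margin Hyperplanes

In this section we work out the optimal bound for the losses used by support vector machines. Let $K(q,p)$ be the Kullback–Leibler divergence between Bernoulli distributions. We recall from [1, Proposition 20.1] that Chernoff's bound can be written as

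$$B_+(q,\delta)=\inf_{\lambda>0}\frac{1-\exp(-\lambda q-\delta)}{1-\exp(-\lambda)}=\sup\bigl\{p\in[0,1]:K(q,p)\le\delta\bigr\},$$

and that $B_+(q,\delta)\le q+\sqrt{2\delta q(1-q)}+2\delta(1-q)$. It is the bound obtained for a fixed classifier whose error rate on a test sample of size $n$ is $q$.

**Proposition 5** *Let $\ell$ be the hinge loss and $h,\kappa>0$. Assume that*

$$q=\frac18\bigl(\sqrt\kappa+\sqrt{\kappa+4h}\bigr)^2\le\frac12 .$$

*Then*

$$\tfrac12B_+(2q,\delta)\le B(h,\kappa,\delta)\le B_+(q,\delta).$$

*In particular $B^\star_n(h,\kappa,\epsilon)\to q$ for any fixed $\epsilon\in(0,1/2]$.*

*Proof* Here $g(y,u)=G(yu)$ for a convex function $G$, and

$$c=\inf_u\bigl\{2-e^{-G(u)}-e^{-G(-u)}\bigr\}.$$

Subadditivity and convexity give a lower bound on $c$, and the choice $u=0$ gives an upper bound:

$$1-e^{-2G(0)}\le c\le2\bigl[1-e^{-G(0)}\bigr].\tag{9}$$

The number $2q$ solves $2q=h+\sqrt{2q\kappa}$. Putting $w=\sqrt{\kappa/(2q)}\in(0,1)$, we have $h=2q(1-w)$ and $\kappa=2qw^2$. Hence

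$$\mu h+\gamma\kappa=2q\,\bigl[\mu(1-w)+\gamma w^2\bigr]\ge2q\,G(0),$$

with equality when $\mu=2\gamma w$. The upper bound in (9), with $\lambda=G(0)$, gives the first inequality of the statement. Along the ray $\mu=2\gamma w$, the lower bound in (9), with $\lambda=2G(0)$, gives the second. The last claim follows from Proposition 1(b), since $B_+(q,0)=q$. □

The quantity $2nq$ is the classical mistake bound of the perceptron in terms of the hinge loss (see [3, Chap. 12]). At a fixed confidence level, half of that mistake rate is therefore asymptotically the best that any estimator can certify. It tends to $h/2$ when $\kappa\to0$ and to $\kappa/2$ when $h\to0$.

The hard margin loss is defined by $\ell(y,u)=0$ if $yu\ge1$, and $\ell(y,u)=+\infty$ otherwise. For this loss and for the hinge loss, the lower bound can be stated at a finite sample size, so that $h$, $\kappa$ and $\delta$ may depend on $n$ in any way.

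**Proposition 6** *For the hinge loss and for the hard margin loss, for any $n\ge2$ and $h,\kappa,\delta>0$,*

$$B_n^\star\Bigl(h+\frac{22}n,\ \Bigl(\sqrt\kappa+\frac{10}{\sqrt n}\Bigr)^2,\ (9n)^{-23}e^{-n\delta}\Bigr)\ge\min\bigl\{B(h,\kappa,\delta),\tfrac12\bigr\}.$$

*Proof* Take $r>0$ less than the right-hand side, and the scenario of Proposition 3. Projecting all offsets and scores on $[-1,1]$ increases neither the loss nor the cost. We may thus assume that $|u_j|\le1$, $\ell(y,w_z)\le2$ and $|w_z-u_j|^2\le4$.

To each group, associate the vector of $\mathbb R^6$ made of its $p$-mass, its $\nu$-mass and its contributions to the four characteristics. Multiplying $(p,\nu)$ by a constant within a group multiplies this vector by the same constant. By Carathéodory's theorem for cones, we may keep at most six groups without changing the sum of these vectors. There are then at most twelve cells.

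Let $z_0$ be a cell with $p_{z_0}\ge1/12$. Put $N_z=\lfloor n\nu_z\rfloor$ for $z\ne z_0$, and give the remaining observations to $z_0$, so that $0\le N_{z_0}-n\nu_{z_0}\le11$. Let $f_z(t)=t\log[t/(np_z)]$. For $z\ne z_0$,

$$f_z(N_z)-f_z(n\nu_z)=N_z\log N_z-n\nu_z\log(n\nu_z)+(n\nu_z-N_z)\log(np_z)\le e^{-1}+\log n .$$

Moreover $f'_{z_0}\le1+\log12$ on $(0,n]$. It follows that

$$\sum_zf_z(N_z)\le n\delta+11\log(48n).$$

By (8), these counts and the event of Proposition 4 occur together with probability at least

$$\tfrac12(n+1)^{-12}(48n)^{-11}e^{-n\delta}>(9n)^{-23}e^{-n\delta}.$$

When they do, the total loss of $\theta$ is at most $nh+22$, and

$$\|\theta\|^2\le\frac6\eta+\frac{n\kappa+44}{1-\eta}.$$

The best choice of $\eta$ gives $\|\theta\|\le\sqrt6+\sqrt{n\kappa+44}\le\sqrt{n\kappa}+10$. Since every classifier has error at least $r$, the result follows. □

Let us look more closely at the hard margin. The bound does not depend on $h$, and $G(u)=\gamma(1-u)_+^2$. As $e^{-G(u)}+e^{-G(-u)}$ is even, and decreasing for $u\ge1$,

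$$c=2-\max_{0\le v\le1}F_\gamma(v),\qquad F_\gamma(v)=2e^{-\gamma(1+v^2)}\cosh(2\gamma v).$$

We will also consider the multiclass hard margin of [6]. There $\mathcal Y=\{1,\dots,k\}$, and $\ell(y,u)$ is zero if $u_y\ge u_{y'}+1$ for all $y'\ne y$, and infinite otherwise.

**Proposition 7**

(a) *For the binary hard margin, let $0<\kappa<1$, $\delta>0$ and $p=B_+(\kappa,\delta)$. If $p(1-\kappa)\le\sqrt e\,\kappa(1-p)$, then $B(h,\kappa,\delta)=p/2$.*

(b) *For the multiclass hard margin and $0<\kappa\le1/2$, we have $B(h,\kappa,0)=\kappa$, whatever the number of classes.*

*Proof* (a) Since $c\le2(1-e^{-\gamma})$, we always have $B\ge p/2$. When $\gamma\le1/2$,

$$\cosh(2\gamma v)\le e^{2\gamma^2v^2}\le e^{\gamma v^2},$$

so that $c=2(1-e^{-\gamma})$. By assumption, this applies to $\gamma=\log\frac{p(1-\kappa)}{\kappa(1-p)}$. As $\delta=K(\kappa,p)$, this choice gives

$$1-e^{-\gamma\kappa-\delta}=\frac{p-\kappa}{1-\kappa}=p\,(1-e^{-\gamma}).$$

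Letting $\mu\to0$ in (1) proves that $B\le p/2$.

(b) Fix $J$ with $|J|\ge2$, put $s=1-1/|J|$, and write $\bar u$ for the mean of the coordinates of $u$ over $J$. For $y\in J$, the linear form $w\mapsto w_y-\bar w$ has squared norm $s$, and it is at least $s$ wherever $\ell(y,w)=0$. By Jensen's inequality,

$$\sum_{y\in J}g(y,u)\ge\frac\gamma s\sum_{y\in J}(s-u_y+\bar u)_+^2\ge\gamma|J|s=\gamma(|J|-1).$$

This is (6) with $\beta=\gamma$. Using (7), then letting $\mu\to0$, we get $B(h,\kappa,0)\le\kappa$.

Conversely, take $J=\{1,2\}$ and $u=(0,0,-1,\dots,-1)$. Then $g(y,u)\le\gamma/2$ for $y\in J$, so that $c\le2(1-e^{-\gamma/2})$. Therefore $B(h,\kappa,0)\ge\frac12B_+(2\kappa,0)=\kappa$. □

In the range described in (a), the optimal bound is exactly one half of Chernoff's bound for a test sample on which $\|\theta\|^2$ errors have been observed.

Inequality (4) involves no probability, and it also answers a combinatorial question. Let $\mathcal N(n,\kappa)$ be the largest number of labelings $y\in\{-1,+1\}^n$ of $n$ points $x_i$, in a unit ball of any dimension, for which some $\theta$ satisfies $\|\theta\|^2\le n\kappa$ and $y_i\,\theta x_i\ge1$ for all $i$. Let $H(a)=-a\log a-(1-a)\log(1-a)$.

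Such a family of labelings has Vapnik–Chervonenkis dimension at most $n\kappa$ (see [10, 14]). Sauer's lemma then gives $\mathcal N(n,\kappa)\le e^{nH(\kappa)}$ for $\kappa\le1/2$, and no exponential improvement on $2^n$ for larger $\kappa$. A related family is counted in [9], up to constants in the exponent, by charging each revealed bit to a displacement of the separator. The following result rests on the same idea and gives the exact exponent.

**Corollary 1** *Let $0<\kappa<1$ and $a=\frac12\bigl(1-\sqrt{1-\kappa}\bigr)$. Then $\mathcal N(n,\kappa)\le e^{nH(a)}$ for every $n$, and*

$$\lim_{n\to\infty}\frac1n\log\mathcal N(n,\kappa)=H(a).$$

*Proof* Fix the points, and let $\Psi_n(y)$ be the hard margin criterion for the labeling $y$. Using (4) and summing successively over $y_n,y_{n-1},\dots,y_1$, we get

$$\sum_y\exp\bigl[-\Psi_n(y)\bigr]\le\Bigl[\max_{0\le v\le1}F_\gamma(v)\Bigr]^n .$$

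Each labeling to be counted contributes at least $e^{-\gamma n\kappa}$ to this sum.

Put $v_0=1-2a$, and choose $\gamma$ such that $\tanh(2\gamma v_0)=v_0$. The derivative of $F_\gamma$ has the sign of $\tanh(2\gamma v)-v$. This function is concave on $\mathbb R_+$ and vanishes at $0$ and at $v_0$, so $F_\gamma$ is maximal at $v_0$. The two terms of

$$F_\gamma(v_0)=e^{-\gamma(1-v_0)^2}+e^{-\gamma(1+v_0)^2}$$

are in the ratio of $1-a$ to $a$. Hence

$$\log F_\gamma(v_0)=H(a)-\gamma\bigl[(1-a)(1-v_0)^2+a(1+v_0)^2\bigr]=H(a)-\gamma\kappa,$$

which proves the upper bound.

For the lower bound, take $\eta=n^{-1/2}$ and $x_i=\sqrt\eta\,e_{n+1}+\sqrt{1-\eta}\,e_i$. Fix $a'\in(0,a)$, and put $j=\lfloor na'\rfloor$ and $v=1-2j/n$. A labeling with $j$ negative signs is realized by $\theta e_{n+1}=v/\sqrt\eta$ and $\theta e_i=(y_i-v)/\sqrt{1-\eta}$. For $n$ large enough,

$$\|\theta\|^2\le\sqrt n+\frac{4na'(1-a')}{1-\eta}\le n\kappa,$$

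since $4a'(1-a')<4a(1-a)=\kappa$. Thus $\mathcal N(n,\kappa)\ge\binom nj=e^{nH(a')+o(n)}$, and it remains to let $a'$ tend to $a$. □
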